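# Fresh Propositions in HyperPCTL: A Depth Trade-off for Probabilistic Bisimulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperPCTL expresses probabilistic bisimulation on a discrete-time Markov chain after each equivalence class has been given a fresh atomic proposition. We ask how many fresh propositions are really needed. The answer is a trade-off with the nesting depth of probability operators. For chains with at most $n$ states and no fresh propositions, the optimal depth is $\Theta(n)$. With $r\ge1$ fresh propositions it is $\Theta(\lceil \log n/r\rceil)$ on acyclic chains, and also on arbitrary chains provided that $r\ge4\log\log n+6$. Thus one fresh proposition reduces the depth exponentially on acyclic chains, while every fixed depth requires $\Theta(\log n)$ of them. The lower bounds hold for formulas of any size. The upper bounds extend a classical property of randomly labeled automata to Markov chains.

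## 1 Introduction

Larsen and Skou [16] introduced *probabilistic bisimulation* together with a modal logic that separates any two non-bisimilar states. The separating formula depends on the two states. A logic for *hyperproperties* can aim for more: since it refers to several states at once, a single formula might say that two states are bisimilar.

Ábrahám and Bonakdarpour [1] take a step in this direction with the first application of their logic HyperPCTL. Given a partition of a discrete-time Markov chain (DTMC), they label each block with a *fresh* atomic proposition. They then give a formula whose truth implies that the partition is a bisimulation. The labels carry the entire partition, and their number grows with the chain. Naming the blocks in binary reduces this number to $\lceil\log n\rceil$ for $n$ states. Can the logic find a bisimulation from less information?

Consider first a chain that walks deterministically along a line of $n$ states, only the last of which is labeled. Partition refinement needs about $n$ rounds to separate these states. If one fresh proposition writes a de Bruijn sequence along the line, about $\log n$ rounds suffice.

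Probabilistic branching makes the problem harder. Take four programs $u_1,\dots,u_4$, let $\oplus$ denote a fair choice that takes one step, and put
$$s:\ (u_1\oplus u_2)\oplus(u_3\oplus u_4)\qquad\qquad t:\ (u_2\oplus u_3)\oplus(u_4\oplus u_1).$$
Then $s$ and $t$ are bisimilar iff $u_1,u_3$ are bisimilar *or* $u_2,u_4$ are. This is the disjunction gadget of Chen, van Breugel and Worrell [9]. So two states can look alike for many alternative reasons, and the labels must refute all of them. Moreover, both $s$ and $t$ reach each $u_i$ with probability $1/4$. Their paths therefore reveal no difference until the intermediate states have been told apart.

In this paper, we relate the number $r$ of fresh propositions to the nesting depth of probability operators needed to certify bisimilarity.

- For $r=0$, the optimal depth is $\Theta(n)$.
- For $r\ge1$, the depth must exceed $\log n/(35r)$. This holds even on acyclic chains with at most four successors per state, and even if the formula depends on $n$.
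- Depth $O(\lceil\log n/r\rceil)$ suffices on acyclic chains for every $r\ge1$. It suffices on arbitrary chains for $r\ge4\log\log n+6$.

In particular, no fixed formula with finitely many fresh propositions works for all DTMCs. For every depth $1\le k\le\log n/\log\log n$, the optimal number of fresh propositions on arbitrary chains is $\Theta(\log n/k)$. We do not determine the optimal depth on arbitrary chains when $1\le r<4\log\log n+6$.

*Organization.* Section 2 fixes the definitions and states the main theorem. Section 3 constructs the formulas, and Section 4 the labelings that they need. Section 5 proves the lower bounds. Earlier work is discussed in Section 6, and open questions in Section 7.

## 2 HyperPCTL with Fresh Propositions

We fix a finite nonempty set $\mathsf{AP}$ of atomic propositions. Logarithms are to base 2.

**Definition 1.** A *DTMC* $\mathcal M=(S,\mathbf P,\mathsf{AP},L)$ consists of a finite nonempty set $S$ of states, a stochastic matrix $\mathbf P$ on $S$, and a labeling $L:S\to2^{\mathsf{AP}}$. A state $s$ is *absorbing* if $\mathbf P(s,s)=1$. The DTMC is *acyclic* if its only cycles are the self-loops of absorbing states. Its *fan-out* is the largest number of successors of a state. ■

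### 2.1 Syntax and Semantics

We use the logic exactly as in [1]:
$$\begin{aligned}
\psi&::=\forall\sigma.\psi\mid\exists\sigma.\psi\mid\mathtt{true}\mid a_\sigma\mid\psi\wedge\psi\mid\neg\psi\mid p\bowtie p\\
p&::=\mathbb P(\varphi)\mid\gamma\mid p+p\mid p-p\mid p\cdot p\\
\varphi&::=\bigcirc\psi\mid\psi\,\mathcal U\,\psi\mid\psi\,\mathcal U^{[k_1,k_2]}\,\psi.
\end{aligned}$$
Here $\gamma$ is a rational constant and $\bowtie$ is a comparison. A formula is evaluated at a tuple of states, one for each variable. Quantifiers range over all states, and $a_\sigma$ says that the state of $\sigma$ carries $a$. The value of $\mathbb P(\varphi)$ is the probability that $\varphi$ holds when independent paths start from the states of the tuple and advance in lockstep. Quantifiers may occur inside $\mathbb P$.

The *depth* of a formula is the maximal number of nested operators $\mathbb P$.

### 2.2 Bisimulation

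For an equivalence $Q$ on $S$, a row vector $d\in\mathbb R^S$ is *$Q$-balanced* if it sums to zero on every class of $Q$. It is then balanced for every coarser equivalence. Write $d_{st}=\mathbf P(s,\cdot)-\mathbf P(t,\cdot)$. The *refinements* of $Q$ are
$$Q_0=Q,\qquad Q_{j+1}=\{(s,t)\in Q_j : d_{st}\text{ is }Q_j\text{-balanced}\}.$$
We use three elementary facts.

- **(R1)** We have $(Q_i)_j=Q_{i+j}$, and $Q\subseteq Q'$ implies $Q_j\subseteq Q'_j$.
- **(R2)** We have $(s,t)\in Q_{j+1}$ iff $(s,t)\in Q$ and $d_{st}$ is $Q_j$-balanced.
- **(R3)** If $d$ is $Q_{j+1}$-balanced, then $d\mathbf P$ is $Q_j$-balanced.

The first two follow by induction. The third holds because, for each class $C$ of $Q_j$, the probability $\mathbf P(u,C)$ depends only on the $Q_{j+1}$-class of $u$.

Let $\sim_j$ be the $j$-th refinement of equality of labels. A *bisimulation* is an equivalence $Q\subseteq{\sim_0}$ with $Q_1=Q$. If $|S|\le n$, then $\sim_{n-1}$ is the largest bisimulation. It is called *bisimilarity* and written $\sim$. The DTMC is *minimal* if $\sim$ is the identity.

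### 2.3 Certificates

Labeling the states with $r$ fresh propositions amounts to choosing a *coloring* $c:S\to\{1,\dots,q\}$, where $q=2^r$. We write $\mathcal M^c$ for the resulting DTMC, and $\sim^c_j$ for its relations $\sim_j$.

**Definition 2.** A formula $\psi(\sigma,\sigma')$ over $\mathsf{AP}$ and $r$ fresh propositions *certifies bisimilarity* on a class of DTMCs if, for every $\mathcal M$ in the class and all its states $s,t$,
$$s\sim t\text{ in }\mathcal M\quad\text{iff}\quad\mathcal M^c,(s,t)\models\psi\text{ for some coloring }c.$$
Let $D(n,r)$ be the least depth of such a formula for the class of DTMCs with at most $n$ states. Define $D_{\rm ac}(n,r)$ and $D_\Delta(n,r)$ likewise for the acyclic ones and for those of fan-out at most $\Delta$. ■

**Theorem 1.** *Let $n\ge4$ and $\Delta\ge4$, and let $D_*$ be any of $D$, $D_{\rm ac}$, $D_\Delta$.*

1. $(n-6)/8<D_*(n,0)\le n-1$.
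2. *If $r\ge1$, then* $D_*(n,r)>\log n/(35r)$.
3. *If $r\ge1$, then* $D_{\rm ac}(n,r)\le2\lceil2\log n/r\rceil+1$.
4. *If $r\ge4\log\log n+6$, then* $D(n,r)\le\lceil4\log n/r\rceil+1$. *The same bound holds for $D_\Delta(n,r)$ if $r\ge4\log(2\Delta)$.*

The proof occupies Sections 3–5.

## 3 Fresh Propositions in Action

### 3.1 Partition Refinement

A refinement step compares the probabilities of entering each class. A formula with few propositions has no names for the classes. A state variable cannot hold a representative either, because all variables move when time advances. We therefore compare the probabilities of *colliding* with a third run. Define
$$\begin{aligned}
E_0(\sigma,\sigma')&=\textstyle\bigwedge_b\,(b_\sigma\leftrightarrow b_{\sigma'}),\\
E_{j+1}(\sigma,\sigma')&=E_0(\sigma,\sigma')\wedge\forall\sigma''.\ \mathbb P\big(\bigcirc E_j(\sigma,\sigma'')\big)=\mathbb P\big(\bigcirc E_j(\sigma',\sigma'')\big),
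\end{aligned}$$
where $b$ ranges over the original and the fresh propositions. The formula $E_j$ has depth $j$ and size $O(2^j(|\mathsf{AP}|+r))$. Three variable names suffice to write it.

**Lemma 1.** *$\mathcal M^c,(s,t)\models E_j$ iff $s\sim^c_jt$.*

*Proof.* The case $j=0$ is immediate. Assume the claim for $j$. For a state $u$, let $p_u$ be the vector of probabilities $\mathbf P(u,C)$, indexed by the classes $C$ of $\sim^c_j$.

By independence of the runs, the two probabilities in $E_{j+1}$ at $(s,t,u)$ are $\langle p_s,p_u\rangle$ and $\langle p_t,p_u\rangle$. They agree for all $u$ if $p_s=p_t$. Conversely, if they agree for $u=s$ and for $u=t$, subtraction gives $\|p_s-p_t\|^2=0$. Now apply (R2). ■

For $r=0$, the formula $E_{n-1}$ gives the upper bound in Theorem 1(1).

### 3.2 Certifying Bisimilarity

The following formula of depth $k+1$ also checks that refinement has stopped:
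$$\psi_k(\sigma,\sigma')=E_k(\sigma,\sigma')\wedge\forall\sigma.\forall\sigma'.\big(E_k(\sigma,\sigma')\Rightarrow E_{k+1}(\sigma,\sigma')\big).$$
Call a coloring $c$ *$k$-separating* if $\sim^c_k$ is the identity.

**Lemma 2.** *The formula $\psi_k$ certifies bisimilarity on every DTMC $\mathcal M$ whose quotient $\mathcal M/{\sim}$ has a $k$-separating coloring.*

*Proof.* If $\mathcal M^c,(s,t)\models\psi_k$, then $\sim^c_k$ is a bisimulation of $\mathcal M$ containing $(s,t)$. Hence $s\sim t$.

Conversely, take a $k$-separating coloring of the quotient and give each state the color of its class. By induction on $j$, two states are related by $\sim^c_j$ iff their classes are so related in the colored quotient. Thus $\sim^c_k$ and $\sim^c_{k+1}$ both equal $\sim$, and $\psi_k$ holds at every bisimilar pair. ■

The quotient is minimal, and its size and fan-out are at most those of $\mathcal M$. It is acyclic if $\mathcal M$ is, since its paths lift to paths of $\mathcal M$ and absorbing states have absorbing classes. It remains to find separating colorings of minimal DTMCs.

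## 4 Finding the Labels

Throughout this section, $c$ gives the states independent uniform colors from $\{1,\dots,q\}$, with $q\ge2$.

### 4.1 Acyclic Chains

The idea is as follows. If the successors of two states fall into $\ell$ classes, we lose a factor $\ell$ in locating an equivalent pair among them. The colors must balance in all $\ell$ classes, however, and this has probability at most $q^{-\ell}$. For this argument the classes must be independent of those colors. We arrange this by first separating states of different heights.

**Theorem 2.** *Let $\mathcal M$ be a minimal acyclic DTMC with at most $n$ states. Then $c$ fails to be $2k$-separating with probability at most $\binom n2q^{-k}$.*

*Proof.* The *height* $h(s)$ is the largest number of steps that a path from $s$ takes to reach an absorbing state. A *layer* consists of all states of one height. Minimality has two consequences. Distinct absorbing states have distinct labels, and distinct states $s,t$ with equal labels have $d_{st}\ne0$.

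*Different heights.* We claim that
$$\Pr[s\sim^c_kt]\le q^{-k}\qquad\text{if }h(s)>h(t).\tag{1}$$

First, $\sim_i$ is the identity on the states of height at most $i$. This holds for $i=0$. If $u\sim_{i+1}v$ both have height at most $i+1$, then $d_{uv}$ is $\sim_i$-balanced and supported on heights at most $i$. By induction $d_{uv}=0$, so $u=v$. Hence the probability in (1) is zero if $h(s)\le k$.

Suppose that $h(s)>k$. Let $f_i=(\delta_s-\delta_t)\mathbf P^i$ for $0\le i\le k$, where $\delta_u$ is the unit vector of $u$. The greatest height in the support of $\delta_s\mathbf P^i$ is exactly $h(s)-i$. The support of $\delta_t\mathbf P^i$ has heights at most $\max(h(t)-i,0)$, which is smaller. So the supports of the $f_i$ have distinct greatest heights, and the $f_i$ are linearly independent.

If $s\sim^c_kt$, then $f_i$ is $\sim^c_{k-i}$-balanced by (R3). In particular, $\sum_uf_i(u)c(u)=0$. These $k+1$ independent equations determine some fixed $k+1$ of the colors from the others. They therefore hold with probability at most $q^{-(k+1)}$, which proves (1).

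*Equal heights.* Let $Q$ be equality of label, height and color. Define equivalences $\equiv_j$ that omit the comparison of the two states' own colors:

- $s\equiv_0t$ if $s$ and $t$ have the same label and height;
- $s\equiv_{j+1}t$ if $s\equiv_0t$ and $d_{st}$ is $Q_j$-balanced.

By (R2), $(s,t)\in Q_j$ iff $s\equiv_jt$ and $c(s)=c(t)$.

The restriction of $\equiv_j$ to a layer depends only on the colors in lower layers. On the layer of height 0 it is the identity. For any other layer, all successors lie in the lower layers, and these are closed under transitions.

We prove by induction on $j$ that
$$\Pr[s\equiv_jt]\le q^{-j}\qquad\text{for all }s\ne t.\tag{2}$$
The case $j=0$ is trivial. For the step to $j+1$ we may assume $s\equiv_0t$, so $d_{st}\ne0$. Choose a layer $H$ on which $d_{st}$ is not identically zero, and let $e$ be its restriction to $H$. Each class of $Q_j$ lies within a layer. Hence $s\equiv_{j+1}t$ implies that $e$ is $Q_j$-balanced.

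We may thus assume that $e$ sums to zero. After scaling, $e=\mu-\nu$ for probability distributions $\mu,\nu$ on $H$ with disjoint supports. Condition on the colors below $H$. This fixes $\equiv_j$ on $H$, and hence the number
$$\pi=\sum_{u\equiv_jv}\mu(u)\nu(v).$$
We show that $e$ is $Q_j$-balanced with conditional probability at most $\pi/q$.

If $e$ is not $\equiv_j$-balanced, this probability is zero. Otherwise, let $C_1,\dots,C_\ell$ be the classes of $\equiv_j$ that meet the support of $e$. Then $\mu(C_i)=\nu(C_i)$ for all $i$, and Cauchy–Schwarz gives
$$\pi=\sum_{i=1}^\ell\mu(C_i)^2\ge\frac1\ell\ge q^{1-\ell}.$$
If $e$ is $Q_j$-balanced, then $\sum_{u\in C_i}e(u)c(u)=0$ for every $i$. These are $\ell$ nontrivial equations in disjoint sets of colors, and the colors in $H$ are still independent and uniform. The equations hold with probability at most $q^{-\ell}\le\pi/q$, as claimed.

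Since $\mu$ and $\nu$ have disjoint supports, the induction hypothesis gives $\mathbb E[\pi]\le q^{-j}$. This proves (2).

*Combining the cases.* Apply (1) to the pairs of different heights, and (2) with $j=k$ to the other pairs. Except with probability $\binom n2q^{-k}$, we have ${\sim^c_k}\subseteq Q$ and $Q_k$ is the identity. Then ${\sim^c_{2k}}\subseteq Q_k$ by (R1). ■

For $k=\lceil2\log n/r\rceil$ the failure probability is below $1/2$. With Lemma 2, this proves Theorem 1(3).

### 4.2 Arbitrary Chains

In the presence of cycles, the classes depend on the colors that have to balance on them. We use more colors and a different argument. Given an integer $B$, call a pair $s,t$ *wide* if $d_{st}$ has more than $B$ nonzero entries. Wide pairs are very likely to be separated in one round. For the other pairs, we count the reasons why they might stay together.

**Theorem 3.** *Let $\mathcal M$ be a minimal DTMC with at most $n$ states, let $B\ge4$, and let $q\ge B^4$. Then $c$ fails to be $k$-separating with probability at most*
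$$\binom n2\big(q^{-k/2}+8^{-B/2}\big).$$
*The term $8^{-B/2}$ can be omitted if there are no wide pairs.*

*Proof.* *Wide pairs.* Let $s,t$ be wide. If $s\sim^c_1t$, then $d_{st}$ sums to zero on the states of each color. We bound the probability of this event.

Choose a set $A$ of $B$ states in the support of $d_{st}$, and fix the colors outside $A$. Let $K$ be the set of colors on which the sum of $d_{st}$ outside $A$ is nonzero. Every color of $K$ must occur in $A$, so we may assume $|K|\le B$. Moreover, every state of $A$ must have a color in $K$ or share its color with another state of $A$.

Reveal the colors in $A$ one at a time. Call a state a *repeat* if its color is in $K$ or has already appeared in $A$. At least $B/2$ states must be repeats, and each is a repeat with conditional probability at most $2B/q$. Therefore
$$\Pr[s\sim^c_1t]\le2^B(2B/q)^{B/2}=(8B/q)^{B/2}\le8^{-B/2}.\tag{3}$$

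*Other pairs.* For $s\ne t$, let $\operatorname{sep}(s,t)$ be the least $j$ with $s\not\sim_jt$. It exists by minimality and does not depend on $c$.

Suppose that $s\ne t$ and $s\sim^c_{i+1}t$, and put $m=\operatorname{sep}(s,t)$. Then $m\ge1$, and $d_{st}$ is $\sim^c_i$-balanced but not $\sim_{m-1}$-balanced. Hence $\sim^c_i$ does not refine $\sim_{m-1}$ on the support of $d_{st}$. So this support contains distinct states $u,v$ with
$$u\sim^c_iv\quad\text{and}\quad\operatorname{sep}(u,v)<\operatorname{sep}(s,t).\tag{4}$$

A *descent* is a sequence of two-element sets $\{s_0,t_0\},\dots,\{s_k,t_k\}$ such that, for each $i<k$:

- the pair $s_i,t_i$ is not wide;
- $s_{i+1}$ and $t_{i+1}$ lie in the support of $d_{s_it_i}$;
- $\operatorname{sep}(s_{i+1},t_{i+1})<\operatorname{sep}(s_i,t_i)$.

There are at most $\binom n2B^{2k}$ descents. Suppose that $\sim^c_1$ contains no wide pair and that $c$ is not $k$-separating. Repeated use of (4) then yields a descent with $c(s_i)=c(t_i)$ for all $i$.

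The pairs of a descent are $k+1$ distinct edges, and they form a forest. Indeed, on a cycle, let $m$ be the least value of $\operatorname{sep}$. Exactly one edge of the cycle would lie outside $\sim_m$, contradicting transitivity.

Consequently, all pairs of a given descent are monochromatic with probability $q^{-(k+1)}$. Summing over all descents gives at most $\binom n2(B^2/q)^k\le\binom n2q^{-k/2}$. Adding (3) for each wide pair completes the proof. ■

To obtain Theorem 1(4), let $k=\lceil4\log n/r\rceil$, so that $q^{-k/2}\le n^{-2}$. For arbitrary chains take $B=\lceil2\log n\rceil$. Then $4\le B\le2.5\log n$, so $r\ge4\log\log n+6$ implies $q\ge B^4$. Also $8^{-B/2}\le n^{-3}$. For fan-out at most $\Delta$ take $B=2\Delta$, so that no pair is wide. In both cases the failure probability is below 1, and Lemma 2 applies.

## 5 Lower Bounds

An until operator looks arbitrarily far ahead, so slow partition refinement does not by itself force large depth. We first bound what a formula of depth $k$ can distinguish. We then build a chain that defeats every coloring.

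### 5.1 What Bounded Depth Can Distinguish

Let $\approx_0$ be equality of labels, including colors if there are any. The *$j$-trace* of a path $s_0s_1\cdots$ is the sequence of the $\approx_j$-classes of $s_0,s_1,\dots$. Put $s\approx_{j+1}t$ if the $j$-traces of random paths from $s$ and from $t$ have the same distribution.

Comparing first letters shows that ${\approx_{j+1}}\subseteq{\approx_j}$. Whether $s\approx_jt$ holds depends only on the parts of the chain reachable from $s$ and $t$. States of different DTMCs are compared in their disjoint union.

**Lemma 3.** *If $s\approx_0t$ and $d_{st}$ is $\approx_j$-balanced, then $s\approx_jt$.*

*Proof.* Assume inductively that $s\approx_it$, where $i<j$. An $i$-trace from $s$ consists of the class of $s$, followed by an $i$-trace from a random successor. The distribution of the latter trace depends only on the $\approx_{i+1}$-class of the successor. The same holds for $t$. Since $d_{st}$ is $\approx_{i+1}$-balanced, we get $s\approx_{i+1}t$. ■

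**Lemma 4.** *Let $\mathcal M_1,\mathcal M_2$ be DTMCs over the same propositions such that every $\approx_k$-class of their disjoint union meets both. Evaluate a formula of depth at most $k$ in either DTMC, at a tuple of its states. The result depends only on the tuple of $\approx_k$-classes.*

*Proof.* We use induction on $k$, and within it induction on the formula. Atomic propositions, Boolean connectives and arithmetic are immediate. A quantifier ranges over the same classes in both DTMCs.

Consider $\mathbb P(\varphi)$. The state formulas in $\varphi$ have depth at most $k-1$, and the assumption of the lemma also holds for $k-1$. So the truth of $\varphi$ is a function of the $(k-1)$-traces of the paths, and it is the same function in both DTMCs. The paths are independent. The joint distribution of these traces is therefore determined by the $\approx_k$-classes of the starting states. ■

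### 5.2 A Chain That Defeats Every Coloring

Fix $k,r\ge0$ and $a\in\mathsf{AP}$. Let $q=2^r$, $N=4q^3$, and $\lambda_i=i/(N+1)$ for $1\le i\le N$.

We construct a DTMC with two absorbing states $\top$ and $\bot$. The state $\top$ is labeled $\{a\}$, and all other states are labeled $\emptyset$. The construction has levels $0,\dots,k$, and each level consists of *bundles* of $N$ states.

Level 0 has one bundle. Its $i$-th state moves to $\top$ with probability $\lambda_i$, and to $\bot$ otherwise. For each bundle $U$ at a level $j<k$, we add the following states.

1. For every two-element set $\{u,v\}\subseteq U$, add a *pair state* $[u,v]$. It moves to $u$ and to $v$ with probability $1/2$ each.
2. For every tuple $(u_1,u_2,u_3,u_4)$ of distinct states of $U$, add a bundle $\{g_1,\dots,g_N\}$ at level $j+1$. The state $g_i$ moves to each of $[u_1,u_2]$ and $[u_3,u_4]$ with probability $\lambda_i/2$. It moves to each of $[u_2,u_3]$ and $[u_4,u_1]$ with probability $(1-\lambda_i)/2$.

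The states of each bundle are pairwise non-bisimilar. This is clear at level 0. If it holds for $U$, then the pair states over $U$ are pairwise non-bisimilar. The states $g_i$ then enter the class of $[u_1,u_2]$ with the distinct probabilities $\lambda_i/2$.

**Lemma 5.** *For every coloring with $q$ colors and every $j\le k$, there is a bundle at level $j$ in which any two states of the same color are $\approx_j$-equivalent in the colored chain.*

*Proof.* The bundle at level 0 has this property. Suppose that $U$ has it at level $j<k$. Choose $m=4q^2$ states of $U$ of one color. They are pairwise $\approx_j$-equivalent.

Color each edge $\{u,v\}$ of the complete graph on these states with the color of $[u,v]$. By convexity, the number of monochromatic paths with two edges is at least
$$m\,q\binom{(m-1)/q}{2}=\binom m2\Big(\frac{m-1}q-1\Big)>q\binom m2.$$
Two of these paths have the same endpoints and the same color. They form a monochromatic cycle $u_1u_2u_3u_4$. By Lemma 3, the four pair states of this cycle lie in a single $\approx_j$-class $C$.

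Let $g,g'$ be states of the same color in the bundle of $(u_1,u_2,u_3,u_4)$. Both move into $C$ with probability 1, so $g\approx_jg'$ by Lemma 3. Their $j$-traces thus begin with the same two letters.

After two steps, both paths are uniformly distributed on $\{u_1,\dots,u_4\}$, because $\lambda_i/4+(1-\lambda_i)/4=1/4$ for every $i$. The remainders of the $j$-traces therefore have the same distribution. Hence $g\approx_{j+1}g'$. ■

**Theorem 4.** *If $\log n\ge(4k+3)(3r+2)$, then no formula of depth at most $k$ with $r$ fresh propositions certifies bisimilarity on the acyclic DTMCs with at most $n$ states and fan-out at most 4.*

*Proof.* A certificate may depend on the pair being certified, so we add one pair that depends on all bundles. Let $w_1,\dots,w_m$ list the states of all bundles at level $k$. Add states $s_1,\dots,s_m$ and $t_1,\dots,t_m$, labeled $\emptyset$, and put $s_{m+1}=t_{m+1}=\bot$. The state $s_i$ moves to $w_i$ or $s_{i+1}$, and $t_i$ moves to $w_i$ or $t_{i+1}$, with probability $1/2$ each.

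The resulting DTMC $\mathcal M_1$ is acyclic, has fan-out at most 4, and satisfies $s_i\sim t_i$ for all $i$. Level $j$ has at most $N^{4j}$ bundles, and a bundle together with its pair states has at most $N^2$ states. Since $N=2^{3r+2}\ge4$, the total number of states is at most
$$2+2N^{4k+2}+2N^{4k+1}\le N^{4k+3}\le n.$$

Suppose that $\psi$ has depth at most $k$ and certifies bisimilarity. Choose $c$ with $\mathcal M_1^c,(s_1,t_1)\models\psi$. Since $N>q$, Lemma 5 gives distinct states $w_i,w_{i'}$ of one bundle with $w_i\approx_kw_{i'}$ in $\mathcal M_1^c$. Obtain $\mathcal M_2$ by redirecting the transition $t_i\to w_i$ to $w_{i'}$. It belongs to the same class of DTMCs.

Every state of $\mathcal M_1^c$ is $\approx_k$-equivalent to its copy in $\mathcal M_2^c$. For states other than $t_1,\dots,t_i$, the reachable part is unchanged. For $t_i,t_{i-1},\dots,t_1$, apply Lemma 3 in this order. Lemma 4 now gives $\mathcal M_2^c,(s_1,t_1)\models\psi$.

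In $\mathcal M_2$, however, $s_{i+1}\sim t_{i+1}$ and $w_i\not\sim w_{i'}$, so $s_i\not\sim t_i$. For $h<i$ we have $d_{s_ht_h}=\frac12(\delta_{s_{h+1}}-\delta_{t_{h+1}})$. Downward induction gives $s_1\not\sim t_1$, which contradicts the choice of $\psi$. ■

### 5.3 Completing the Proof of Theorem 1

For part (2), note first that depth 0 never suffices. Take three absorbing states $s,t,\top$, of which only $\top$ carries $a$. Redirecting $t$ to $\top$ destroys the bisimilarity of $s$ and $t$, and a formula of depth 0 does not depend on the transitions. Hence $k=D_*(n,r)\ge1$. For $r\ge1$, Theorem 4 gives
$$\log n<(4k+3)(3r+2)\le35kr.$$

For the lower bound in part (1), use the construction of Section 5.2 with $q=1$ and $N=4$. Every cycle in the proof of Lemma 5 is now monochromatic. So at each step we need to add only one bundle and its four pair states. The resulting DTMC has $8k+6$ states, and it contains non-bisimilar states $u\approx_kv$. By Lemma 4, applied to two copies of this DTMC, a formula of depth at most $k$ that holds at $(u,u)$ also holds at $(u,v)$. Thus $n<8D_*(n,0)+6$. ■

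**Corollary 1.** *For $1\le k\le\log n/\log\log n$, the least number of fresh propositions with which a formula of depth at most $k$ certifies bisimilarity on all DTMCs with at most $n$ states is $\Theta(\log n/k)$, uniformly in $k$ as $n\to\infty$.*

*Proof.* For large $n$, Theorem 1(1) excludes $r=0$, and Theorem 1(2) gives $r>\log n/(35k)$.

For $k=1$, give all bisimilarity classes distinct colors and use $\psi_0$. This takes $\lceil\log n\rceil$ propositions. For $k\ge2$, apply Theorem 1(4) with
$$r=\Big\lceil\max\Big\{\frac{4\log n}{k-1},\ 4\log\log n+6\Big\}\Big\rceil.$$
This is $O(\log n/k)$ in the stated range. ■

## 6 Related Work

*Probabilistic hyperlogics.* HyperPCTL and the use of fresh propositions for bisimulation are due to Ábrahám and Bonakdarpour [1]. Later logics add schedulers [2, 11], richer path formulas [19] and conditioning [8]. The version in [2] places all quantifiers at the front. Our lower bounds cover that fragment on DTMCs, while our formulas use the original syntax. Wißmann, Milius and Schröder [20] construct small formulas for the bisimilarity classes of a given system, whereas we require one formula for all systems of a given size. Beutner and Finkbeiner [7] bound the number of prophecy variables, another kind of auxiliary proposition, in HyperLTL verification. We know of no earlier trade-off between fresh propositions and depth for probabilistic bisimilarity.

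*Randomly labeled automata.* The closest precedents for Section 4 concern deterministic automata. Trakhtenbrot and Barzdin [18] showed that, under random outputs, inequivalent states are typically distinguished by words of logarithmic length. Bassino, David and Nicaud [5] proved that Moore's algorithm takes $O(\log n)$ expected rounds on any fixed transition structure with random final states. Angluin et al. [4] use added state labels to make automata easier to learn.

The forest argument in Theorem 3 adapts the one in [5]. There, one distinguishing word fixes the sequence of pairs. In a Markov chain the sequence depends on the coloring, and the number of alternatives is unbounded. The inequality $q^{-\ell}\le\pi/q$ and the treatment of wide pairs address this difficulty.

*Other techniques.* Comparing distributions by collisions, as in Lemma 1, is standard in distribution testing [6]. The relations $\approx_j$ are probabilistic analogues of Milner's approximations of observational equivalence, studied in [15]. Altering a structure after it has been colored is the method of Ajtai and Fagin [3]. Our construction combines the disjunction gadget of [9] with the quadratic Ramsey bound for four-cycles [10].

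*Local certification.* Trade-offs between certificate size and verification radius are studied for distributed proof labeling schemes [12, 13, 14, 17]. A verifier in that setting sees a bounded neighborhood. A HyperPCTL formula of depth one already inspects paths of unbounded length, so those lower bounds do not directly apply.

## 7 Conclusion and Future Work

We have shown that fresh propositions and nesting depth can replace each other when HyperPCTL certifies bisimilarity. With no fresh propositions, the optimal depth is $\Theta(n)$. With $r\ge1$ of them, it is $\Theta(\lceil\log n/r\rceil)$ in three settings: acyclic chains, chains of fan-out at most $\Delta$ when $\Delta\ge4$ and $r\ge4\log(2\Delta)$, and arbitrary chains when $r\ge4\log\log n+6$.

The main remaining question is whether a constant number of fresh propositions gives depth $O(\log n)$ on all chains. It would also be useful to know whether the upper bounds can be attained with all quantifiers at the front. Finally, the same question about fresh propositions can be asked for weak bisimulation and for Markov decision processes.
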